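\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\bs{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ns}[1]{\|#1\|_{*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\smallskip{\it Proof.}~}{\hfill$\Box$\par\medskip}

\begin{document}\sloppy

\begin{frontmatter}
\title{Mardia's Kurtosis for Stationary Gaussian Samples without Mixing:
the Sharp Order of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mardia's multivariate kurtosis yields a normality test for colored processes once it is standardized with the sample autocovariances. The threshold is usually read from a normal limit, which was derived under a mixing condition. We determine how far this condition can be weakened. For zero-mean stationary Gaussian processes of fixed dimension, a nonincreasing bound on the covariances at lag $\tau$ guarantees the normal limit if and only if it is $O(\tau^{-1/4})$. Under any other such bound, we construct a single process for which a small false alarm rate $\alpha$ requires a threshold of order $\log^{3/2}(1/\alpha)$, at arbitrarily large sample sizes. We then prove that no process is worse. Up to a constant depending only on the dimension, this threshold is valid for every sample size and every stationary Gaussian process, whatever its spectrum, even after a projection chosen from the data.
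\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

A normality test is often run on a background noise whose color is unknown. The noise may contain spectral lines, slow drifts, or correlations that last as long as the record. One record cannot certify that these features are absent, so it matters what they do to the false alarm rate.

Let $\bs x(n)\in\RR^p$ be a zero-mean stationary process, observed for $1\le n\le N$, and let
\[
\bs S(\tau)=\EE\{\bs x(n)\bs x(n-\tau)^T\},\qquad \bs S=\bs S(0).
\]
The null hypothesis $H$ states that the process is Gaussian. ElBouch, Michel and Comon \cite{EMC} extended the kurtosis test of Mardia \cite{Mardia} to this setting, under the mixing condition
\begin{equation}\label{eq-mix}
\sum_{\tau\ge0}|S_{ab}(\tau)|^2<\infty,\qquad 1\le a,b\le p.
\end{equation}
They express the asymptotic mean and variance of the kurtosis through $\bs S(\tau)$. In applications $\bs S(\tau)$ is estimated, and the test may be preceded by a projection or by prewhitening \cite{EMC2,EMC3}. We address the following question.
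\begin{quote}
\textbf{Problem P:} How slowly may $\bs S(\tau)$ decay before the normal threshold becomes wrong? Beyond that point, is there a threshold that keeps the false alarm rate below $\alpha$ for all $N$ and all colors, and how large must it be?
\end{quote}

For $p=1$, the correction of the kurtosis for color goes back to \cite{Lomnicki,Gasser}. Lobato and Velasco \cite{LV} justified its estimation from all the sample autocovariances when the covariance is summable, and their test was combined with random projections in \cite{NCG}. Under long memory the usual limits may fail \cite{Boutahar}. For averages of the fourth Hermite polynomial, fourth-power summability of the covariance gives a normal limit \cite{BM}, whereas a regular decay slower than $\tau^{-1/4}$ by a power gives a non-normal one \cite{DM}. All these results fix the process and let $N$ grow.

Less is known about guarantees that are uniform in the color. Phase-randomized surrogates \cite{Theiler} give exact tests if the process is $N$-periodic; see \cite{Chan}. For tests on regression coefficients, P\"otscher and Preinerstorfer \cite{PP18,PP19} characterized, at a fixed sample size, the existence of a threshold valid for a whole class of spectra. Their answer is often negative: many autocorrelation-robust tests have worst-case false alarm rate one, whatever the threshold. We know of no earlier bound for the standardized kurtosis that is uniform in both $N$ and the spectrum.

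\smallskip
\textbf{Contribution.}
We solve Problem P for each fixed $p$, up to constant factors in the threshold. The normal limit holds if $\bs S(\tau)=O(\tau^{-1/4})$; this part uses standard methods. Below any nonincreasing envelope that is not $O(\tau^{-1/4})$, we construct one Gaussian process that forces the threshold up from the normal order $\log^{1/2}(1/\alpha)$ to $\log^{3/2}(1/\alpha)$ as $\alpha\to0$. Our main result is that this example is extremal: a threshold $C_p\log^{3/2}(1/\alpha)$ is valid for all $N$ and all stationary Gaussian processes, ergodic or not. Estimating the covariances is essential here. If the true ones are used, the same example requires a threshold of order at least $\log^2(1/\alpha)$.

\medskip
Section \ref{sec-stat} defines the statistic and states the results, and Section \ref{sec-tools} gathers the tools. The lower bound, the upper bound and the normal limit are proved in Sections \ref{sec-lower}--\ref{sec-clt}. Section \ref{sec-part} treats preprocessed data and the role of the dimension. Classical Gaussian facts, labelled (G1)--(G5), and one technical proof are placed in Section \ref{sec-app}.

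\section{The standardized multivariate kurtosis}\label{sec-stat}

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\sum_\tau$ runs over $|\tau|<N$, and $w_L(\tau)=(1-|\tau|/L)_+$. Let $\X$ be the $N\times p$ matrix with rows $\bs x(n)^T$ and columns $\X_1,\dots,\X_p$. For $0\le\tau<N$ put
\[
\hat{\bs S}(\tau)=\frac1N\sum_{n=\tau+1}^N\bs x(n)\bs x(n-\tau)^T=\hat{\bs S}(-\tau)^T,\qquad \hat{\bs S}=\hat{\bs S}(0).
\]
Mardia's kurtosis is
\[
\hat B_p=\frac1N\sum_{n=1}^N\big(\bs x(n)^T\hat{\bs S}^{-1}\bs x(n)\big)^2 .
\]
With $\bs R(\tau)=\bs S^{-1/2}\bs S(\tau)\bs S^{-1/2}$, it is centered and scaled by
\begin{equation}\label{eq-mv}
m=p(p+2)-\frac2N\sum_\tau w_N(\tau)Q_1(\bs R(\tau)),\qquad
v=\frac8N\sum_\tau w_N(\tau)Q_2(\bs R(\tau)),
\end{equation}
where
\[
Q_1(\bs R)=(\tr\bs R)^2+\tfrac12|\bs R+\bs R^T|^2,\qquad
Q_2(\bs R)=|\bs R|^4+2|\bs R\bs R^T|^2 .
\]
For $p=1$ and for the bivariate embedding, these are the expressions of \cite{EMC}.\footnote{The general bivariate polynomials printed in the preprint of \cite{EMC} differ from (\ref{eq-mv}) in some terms. We take (\ref{eq-mv}) as the definition; it is justified for every $p$ by Theorem \ref{th-clt}.} As in \cite{EMC2}, let $\hat m$ and $\hat v$ be obtained by substituting $\hat{\bs R}(\tau)=\hat{\bs S}^{-1/2}\hat{\bs S}(\tau)\hat{\bs S}^{-1/2}$ for $\bs R(\tau)$. The test statistic and its version with known color are
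\[
t_N=\frac{\hat B_p-\hat m}{\sqrt{\hat v}},\qquad t_N^\circ=\frac{\hat B_p-m}{\sqrt v}.
\]
Both are set to zero if $\hat{\bs S}$ is singular, and both are invariant under invertible linear maps of $\bs x$. The test rejects $H$ when $|t_N|$ exceeds a threshold.

\begin{theorem}[Normal limit]\label{th-clt}
Assume $H$, with $\bs S$ invertible, and suppose that $\Omega_N=\sum_{|\tau|<N}|\bs R(\tau)|^4$ satisfies $\Omega_{2N}/\Omega_N\to1$. Then $t_N$ and $t_N^\circ$ converge in law to $\mathcal N(0,1)$. The condition holds if $\sum_{\tau\ge0}|\bs S(\tau)|^4<\infty$, and also if $\bs S(\tau)=O(\tau^{-1/4})$.
\end{theorem}

\begin{theorem}[Lower bound]\label{th-low}
There are absolute constants $c,u_0>0$ with the following property. Let $p\ge1$, and let $(\rho(\tau))_{\tau\ge1}$ be positive and nonincreasing, with $\sup_\tau\tau^{1/4}\rho(\tau)=\infty$. Then some zero-mean stationary Gaussian process, with $\bs S=\bs I$, $\bs S(\tau)\to0$ and $|\bs S(\tau)|\le\rho(\tau)$ for $\tau\ge1$, satisfies for all $u\ge u_0$
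\[
\limsup_{N\to\infty}\PP(t_N>cu^{3/2})\ge e^{-u},\qquad
\limsup_{N\to\infty}\PP(t_N^\circ>cu^{2})\ge e^{-u}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{th-up}
For each $p$ there is a constant $C_p$ such that, for every zero-mean stationary Gaussian process in $\RR^p$, every $N\ge1$ and every $u\ge1$,
\[
\boxed{\PP\big(|t_N|>C_p\,u^{3/2}\big)\le e^{-u}}
\]
\end{theorem}

\begin{corollary}\label{cor-thr}
Let $\eta_p(\alpha)$ be the smallest $\eta$ such that $\PP(|t_N|>\eta)\le\alpha$ for all $N$ and all zero-mean stationary Gaussian processes in $\RR^p$. For $\alpha$ below an absolute constant, and with an absolute $c'>0$,
\[
\boxed{c'\log^{3/2}(1/\alpha)\le\eta_p(\alpha)\le C_p\log^{3/2}(1/\alpha)}
\]
The same bounds hold if only processes satisfying (\ref{eq-mix}) are admitted.
\end{corollary}

The exponent can be guessed from the periodic case. Given the Fourier moduli, the sample cumulant is then a polynomial of degree four in independent phases. It is indexed by quadruples of frequencies with zero sum, which form a set of dimension three. Blei and Janson \cite{BJ} relate the tails of such sums of random signs to the dimension of the index set. In general the Fourier phases of the sample are not independent, and our proof does not use them.

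\section{Statistical and spectral tools}\label{sec-tools}

Lemma \ref{lem-norm} identifies the denominator of the test with a power of a norm. The other lemmas serve the upper bound only:\\
\indent -- Lemmas \ref{lem-poly} and \ref{lem-ball} find coordinates in which no projection of the sample is likely to be small in that norm.\\
\indent -- Lemmas \ref{lem-pred} and \ref{lem-filter} show that, in those coordinates, one filter of low energy reproduces the process up to a bounded stationary residual.

\subsection{Notations}

The letters $C,c$ denote positive constants that depend at most on $p$, unless stated otherwise. A vector $y\in\mathbb C^N$ is extended by zero outside $[1,N]$, and products of sequences are pointwise. We write
\[
\av y=\frac1N\sum_{n=1}^Ny(n),\qquad
\gamma_y(\tau)=\frac1N\sum_ny(n)\overline{y(n-\tau)},\qquad
\tilde y(\omega)=\sum_ny(n)e^{-in\omega},
\]
and $I_y=|\tilde y|^2/N$ for the periodogram. Integrals with no stated measure are taken over the circle against $d\omega/2\pi$. The relation $r\succeq0$ means that the sequence or matrix $r$ is positive semidefinite. By Schur's theorem, it is preserved by pointwise products. For scalar or matrix sequences $r$, and for $y\in\mathbb C^N$, put
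\[
[r]=\Big(\frac1N\sum_\tau|r(\tau)|^4\Big)^{1/4},\qquad \ns y=[\gamma_y]^{1/2}.
\]
H\"older's inequality gives
\begin{equation}\label{eq-holder}
\frac1N\sum_\tau|r_1\cdots r_d|\le2\,[r_1]\cdots[r_d],\qquad d\le4.
\end{equation}

The sample cumulant of a real vector $y$ is $K(y)=\av{y^4}-3\av{y^2}^2$. In terms of the Hermite polynomials of (G1), we have for \emph{every} $\sigma^2$
\begin{equation}\label{eq-KH}
K(y)=\av{H_4(y;\sigma^2)}-3\av{H_2(y;\sigma^2)}^2 .
\end{equation}
Let $\EE_{\bs g}$ denote the average over an auxiliary vector $\bs g\sim\mathcal N(0,\bs I_p)$. Since $\EE_{\bs g}(\bs g^T\bs z)^4=3|\bs z|^4$ and $\EE_{\bs g}|\bs g|^4=p(p+2)$,
\begin{equation}\label{eq-BK}
\hat B_p-p(p+2)=\tfrac13\,\EE_{\bs g}K(\X\hat{\bs S}^{-1/2}\bs g).
\end{equation}
Finally, $0\le Q_1(\bs R)\le(p+2)|\bs R|^2$, $|\bs R|^4\le Q_2(\bs R)\le3|\bs R|^4$ and $\sum_\tau w_N=N$. Hence
\begin{equation}\label{eq-bias}
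0\le p(p+2)-\hat m\le C\sqrt{\hat v},\qquad \hat v\le24\,[\hat{\bs R}]^4,
\end{equation}
and likewise without the hats.

\subsection{Lemmas}

\begin{lemma}\label{lem-norm}
(i) If a sequence $\kappa\succeq0$ is nonnegative and $1\le L\le N$, then $\sum_\tau\kappa\le(9N/L)\sum_\tau w_L\kappa$. If $0\preceq r\preceq r'$ are real sequences, then $[r]\le2[r']$.

(ii) $\ns\cdot$ is a norm on $\mathbb C^N$. It is invariant under time reversal and under multiplication by $e^{in\theta}$.

(iii) Let $e$ be a scalar zero-mean stationary Gaussian process with covariance $r$. Let $\chi\in[0,1]^N$ be deterministic, and put $z_d=\chi H_d(e;r(0))$ for $1\le d\le4$. Then $|\EE\gamma_{z_d}|\le d!\,|r|^d$, and
\[
\EE\av{z_d}^2\le2\,d!\,[r]^d,\qquad
\EE\ns{z_1}^8\le105[r]^4,\qquad
\EE\frac1N\sum_\tau\gamma_{z_2}^2\le324[r]^4 .
\]
\end{lemma}

\begin{proof}
(i) Let $q=\lceil2N/L\rceil\le3N/L$. Nonnegativity, and then the Cauchy--Schwarz inequality for $q$ blocks of length $L$, give
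\[
N\sum_\tau\kappa\le\sum_{n,n'=1}^{qL}\kappa(n-n')\le q^2L\sum_\tau w_L\kappa .
\]
Next, $r'^4-r^4=(r'-r)(r'+r)(r'^2+r^2)\succeq0$, so $\sum w_Nr^4\le\sum w_Nr'^4$. The first claim, with $L=N$, yields $[r]^4\le9[r']^4$.

(ii) By H\"older's inequality, $\ns y^2$ is the maximum of $N^{-1}\sum_\tau\bar\kappa\gamma_y$ over all $\kappa\succeq0$ with $N^{-1}\sum_\tau|\kappa|^{4/3}\le1$; it is attained at a multiple of $|\gamma_y|^2\gamma_y$. Each of these expressions is a nonnegative Hermitian form in $y$. Thus $\ns\cdot$ is a supremum of seminorms, and it vanishes only at $0$. The two operations leave $|\gamma_y|$ unchanged.

(iii) The first two bounds follow from (G1), from (\ref{eq-holder}) and from $\av z^2=N^{-1}\sum_\tau\gamma_z$. Treating the real and imaginary parts of $\tilde z_d$ separately, we get $\EE I_{z_1}^4\le105(\EE I_{z_1})^4$ and, by (G2), $\EE I_{z_2}^2\le81(\EE I_{z_2})^2$. Moreover
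\[
\sum_\tau\gamma_z^2=\int I_z^2,\qquad
\sum_\tau\gamma_z^4=\iiint I_z(\omega_1)I_z(\omega_2)I_z(\omega_3)I_z(-\omega_1-\omega_2-\omega_3).
\]
H\"older's inequality under the integrals gives $\EE\sum\gamma_{z_1}^4\le105\sum(\EE\gamma_{z_1})^4$ and $\EE\sum\gamma_{z_2}^2\le81\sum(\EE\gamma_{z_2})^2$.
\end{proof}

\begin{lemma}\label{lem-poly}
Let $P$ be a polynomial of degree at most $k$, with maximum modulus $\|P\|_\infty$ on the unit circle. Let $J$ be a nonempty closed subset of the circle. There are $\zeta_1,\dots,\zeta_k\in J$ such that $|P(z)|\ge8^{-k}\|P\|_\infty\prod_j|z-\zeta_j|$ for all $z\in J$.
\end{lemma}

\begin{proof}
Write $P=c_0\prod_{j=1}^k(a_jz-b_j)$ with $\max(|a_j|,|b_j|)=1$, so that $|c_0|\ge2^{-k}\|P\|_\infty$. Let $\zeta_j$ minimize $|a_jz-b_j|$ on $J$. For $z\in J$ we have $|a_j||z-\zeta_j|\le2|a_jz-b_j|$. If $|a_j|<1/2$, we also have $|a_jz-b_j|\ge1/2$. In either case $|a_jz-b_j|\ge|z-\zeta_j|/4$.
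\end{proof}

Without mixing, $\hat{\bs S}$ may be nearly singular even though $\bs S=\bs I$. The directions in (\ref{eq-BK}) then depend strongly on the data, and the next lemma deals with this. Its proof combines the Gaussian rotation of Maurey and Pisier (see \cite{LT}) with polynomial anti-concentration in the spirit of \cite{CW}. Distances refer to $\ns\cdot$.

\begin{lemma}\label{lem-ball}
Let $N>p$ and $u\ge1$, and let $\X$ be a zero-mean Gaussian $N\times p$ matrix having a density. After multiplying $\X$ on the right by a deterministic invertible matrix, the following holds.

(a) There is a deterministic subspace $V$ with $\dim V\le p^2$ such that $\PP(\dist(\X_i,V)\le2p+2)\ge e^{-Cu}$ for each $i$.

(b) With probability at least $1-3e^{-u}$, we have $\ns{\X\bs a}\ge|\bs a|_\infty$ for all $\bs a\in\RR^p$.
\end{lemma}

\begin{proof}
We use twice a consequence of Cramer's rule: in a basis of maximal volume chosen from a compact spanning set, all points of that set have coordinates in $[-1,1]$.

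\emph{Step 1: a first normalization.} Consider the set of $\bs a$ such that $\EE\dist(\X\bs a,V')\le1$ for some $p$-dimensional subspace $V'$. This expectation is continuous in $(\bs a,V')$ and positive for $\bs a\ne0$. The set is therefore a compact neighborhood of $0$. Take a basis of maximal volume in it as coordinates, and let $V$ be the sum of the $p$ associated subspaces. Then
\begin{equation}\label{eq-first}
\EE\dist(\X_i,V)\le1,\qquad \EE\dist(\X\bs a,V')\ge|\bs a|_\infty
\end{equation}
for all $i$, all $\bs a$ and all $V'$ of dimension $p$.

\emph{Step 2: the smallest projection.} Let $s=\min_{|\bs a|_\infty=1}\ns{\X\bs a}$. We claim that
\begin{equation}\label{eq-smin}
\PP(s\le\varepsilon)\le C\varepsilon^{1/(2p)},\qquad\varepsilon>0.
\end{equation}
Let $D(\X)$ be the maximum of $|\det(\ell_1\X;\dots;\ell_p\X)|$ over linear forms $\ell_i$ of dual norm at most one. It is almost surely positive. Let $\X'$ be an independent copy of $\X$, and put $\X^\theta=\X\cos\theta+\X'\sin\theta$ and $D^*=\max_\theta D(\X^\theta)$.

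Given $(\X,\X')$, the function $D(\X^\theta)$ dominates the modulus of a trigonometric polynomial of degree at most $p$ whose maximum modulus is $D^*$. By Lemma \ref{lem-poly} with $k=2p$, the set $\{\theta:D(\X^\theta)\le\varepsilon D^*\}$ has measure at most $C\varepsilon^{1/(2p)}$. The law of $(D(\X^\theta),D^*)$ does not depend on $\theta$, so
\begin{equation}\label{eq-D}
\PP(D(\X)\le\varepsilon D^*)\le C\varepsilon^{1/(2p)}.
\end{equation}

Now let $\bs a$ attain $s$, and let $\ell_1,\dots,\ell_p$ attain $D(\X)$, ordered so that $|\ell_1\X\bs a|$ is largest. For $i\ge2$ put $\ell_i'=\ell_i-(\ell_i\X\bs a/\ell_1\X\bs a)\ell_1$. These forms have norm at most $2$ and vanish at $\X\bs a$. The linear map $\bs f\mapsto\det(\bs f;\ell_2'\X;\dots;\ell_p'\X)$ on row vectors vanishes when $\bs f\bs a=0$, and it has modulus $D(\X)$ at $\ell_1\X$. Its modulus is therefore at least $D(\X)|\bs f\bs a|/s$.

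Choose $\ell_0$ of norm at most one, vanishing on $\ran\X$, with $\ell_0\X'\bs a=\dist(\X'\bs a,\ran\X)$. Put
\[
q(\theta)=\det(\ell_0\X^\theta;\ell_2'\X^\theta;\dots;\ell_p'\X^\theta).
\]
This trigonometric polynomial has degree at most $p$, and $|q|\le2^{p-1}D^*$. The first row vanishes at $\theta=0$, so $q'(0)$ is the value of the above linear map at $\ell_0\X'$. Bernstein's inequality gives
\[
D(\X)\dist(\X'\bs a,\ran\X)/s\le|q'(0)|\le p\,2^{p-1}D^* .
\]
By (\ref{eq-first}) and (G3), this distance is at least $c$ with conditional probability at least $1/2$ given $\X$. Hence $\frac12\PP(s\le\varepsilon)\le\PP(D(\X)\le C\varepsilon D^*)$, and (\ref{eq-D}) proves (\ref{eq-smin}).

\emph{Step 3: a second normalization.} Let $\delta=e^{-u}/p$. By (\ref{eq-smin}), (\ref{eq-first}) and Markov's inequality, with probability at least $1-2e^{-u}$,
\[
s\ge e^{-C_1u}\qquad\text{and}\qquad\delta\sum_i\dist(\X_i,V)\le1 .
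\]
The grid $\delta\mathbb Z^p\cap[-e^{C_1u},e^{C_1u}]^p$ has at most $e^{C_2u}$ points. Call a grid point $\bs b$ \emph{likely} if $\PP(\dist(\X\bs b,V)\le2)\ge e^{-(C_2+1)u}$. The $p$ coordinate vectors of length $\delta$ are likely. Outside a further event of probability at most $e^{-u}$, every grid point with $\dist(\X\bs b,V)\le2$ is likely.

On the remaining event, let $\ns{\X\bs a}\le1$. Rounding $\bs a$ toward zero gives a grid point $\bs b$ with $\dist(\X\bs b,V)\le2$. So $\bs a$ is a combination of $p+1$ likely points, with coefficients in $[-1,1]$. Choose a basis of maximal volume among the likely points and multiply it by $p+1$. In this basis $|\bs a|_\infty\le1$, which is (b). Property (a) follows from the definition of likely points.
\end{proof}

For a finite positive measure $\nu$ on the circle, let $\bs T_L(\nu)$ be the Toeplitz matrix of the form $f\mapsto\int|\tilde f|^2d\nu$ on sequences supported in $[0,L-1]$. The next lemma is proved in Section \ref{app-pred}.

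\begin{lemma}\label{lem-pred}
Let $\nu$ be symmetric, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bs T_L(\nu)$. Suppose that $\sum_{j>k}\log(1+\lambda_j)\le U$, where $k\ge1$ and $U\ge1$. Then some real filter $\varphi$ supported in $[0,L]$ satisfies
\[
|\varphi|^2+\int|1-\tilde\varphi|^2d\nu\le C_k\,U/L,
\]
where $C_k$ depends only on $k$.
\end{lemma}

Filters of small energy that reproduce a signal are a tool of adaptive denoising, introduced by Juditsky and Nemirovski; see \cite{Ostrovskii} and its references. Here such a filter is obtained from a small-ball probability.

\begin{lemma}\label{lem-filter}
Assume $H$, $N\ge3$, and property (a) of Lemma \ref{lem-ball}. There is a deterministic real filter $\varphi$, supported in $[0,N/3]$, such that the stationary residual $\bs e=\bs x-\varphi*\bs x$ and the sequence $r(\tau)=\EE\{\bs e(n)^T\bs e(n-\tau)\}$ satisfy
\[
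|\varphi|^2\le Cu/N,\qquad [r]\le C.
\]
\end{lemma}

\begin{proof}
Let $L=\lfloor N/3\rfloor\ge N/5$, and let $F$ be the spectral measure of $\tr\bs S(\tau)$. Let $\mathcal K$ be the compact convex set of real $\kappa\succeq0$ supported in $|\tau|<L$ with $N^{-1}\sum|\kappa|^{4/3}\le1$. The quantity
\[
\Phi(\varphi,\kappa)=\frac1N\sum_\tau\kappa\,r=\frac1N\int\tilde\kappa\,|1-\tilde\varphi|^2dF
\]
is convex in $\varphi$ and linear in $\kappa$.

Fix $\kappa\in\mathcal K$. By the Fej\'er--Riesz theorem, $\tilde\kappa=N^2|\tilde b|^2$ for a real $b$ supported in $[0,L-1]$. For $y\in\RR^N$ put $\Psi y=((b*y)(n))_{L\le n<2L}$. Then
\[
|\Psi y|^2\le\int|\tilde b\tilde y|^2=\frac1N\sum_\tau\kappa\gamma_y\le\ns y^2 .
\]
The vector $\Psi\X_i$ is a stretch of the stationary process $b*x_i$. Its covariance matrices $\bs\Sigma_i$ thus add up to $\bs T_L(|\tilde b|^2F)$. Let $\bs\Pi$ be the orthogonal projector on $(\Psi V)^\perp$. By (a),
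\[
\det(\bs I+u\bs\Pi\bs\Sigma_i\bs\Pi)^{-1/2}=\EE\exp\big(-\tfrac u2|\bs\Pi\Psi\X_i|^2\big)\ge e^{-Cu}.
\]
The function $\log\det(\bs I+\cdot)$ is subadditive on positive semidefinite matrices. With $\nu=u|\tilde b|^2F$, this gives $\log\det(\bs I+\bs\Pi\bs T_L(\nu)\bs\Pi)\le Cu$. By eigenvalue interlacing, Lemma \ref{lem-pred} applies with $k=p^2$ and $U=Cu$. It provides $\varphi$ with $|\varphi|^2\le C_0u/N$ and $\Phi(\varphi,\kappa)\le C_0$.

The real filters supported in $[0,L]$ with $|\varphi|^2\le C_0u/N$ form a compact convex set. By the minimax theorem, one of them satisfies $\Phi(\varphi,\kappa)\le C_0$ for all $\kappa\in\mathcal K$. If $[r]>0$ for that filter, take $\kappa=w_Lr^3/[r]^3\in\mathcal K$. Lemma \ref{lem-norm}(i) gives $C_0\ge L[r]/(9N)$.
\end{proof}

\section{Lower bound on the tail of $t_N$}\label{sec-lower}

We prove Theorem \ref{th-low}. The example is a white noise to which weak moving averages of very different lengths are added. At a suitable sample size one of them governs the statistic, and a single bump in it produces the large value.

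\subsection{Construction}

We may assume $\rho\le1$. Let $L_0=1$. Since $\tau\rho(\tau)^4$ is unbounded, we can choose integers $L_0<L_1<\cdots$ successively so that
\[
\varepsilon_k=\prod_{j=1}^k\frac{\rho(L_j)}{j+2}\qquad\text{satisfies}\qquad L_k\varepsilon_k^4\ge kL_{k-1},\quad k\ge1 .
\]
Put $\varepsilon_0=1-\sum_{k\ge1}\varepsilon_k\ge1/2$. Let $\zeta_k$, $k\ge0$, be independent zero-mean Gaussian processes with covariances $w_{L_k}$. Each is a normalized moving sum of $L_k$ white samples. Define
\begin{equation}\label{eq-ex}
x_1=\sum_{k\ge0}\sqrt{\varepsilon_k}\,\zeta_k,
\end{equation}
and let $x_2,\dots,x_p$ be further independent standard white noises. Then $\bs S=\bs I$. For $\tau\ge1$, the norm $|\bs S(\tau)|$ is at most $\sum_{k:L_k>\tau}3^{-k}\rho(L_k)$, which is at most $\rho(\tau)$ and tends to zero.

\subsection{Reduction to one moving average}

Fix an integer $M\ge2$, take $N=ML_k$, and let $k\to\infty$. Write $\zeta,\varepsilon,L$ for $\zeta_k,\varepsilon_k,L_k$. For fixed $\bs a$ we have $\bs a^T\bs x=a_1\sqrt\varepsilon\,\zeta+e$. Here $e$ is independent of $\zeta$, and its covariance $r$ obeys
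\[
[r]\le|\bs a|^2\Big((2L_{k-1}/N)^{1/4}+2\sum_{j>k}\varepsilon_j\Big)=o(\varepsilon).
\]
Expand $\av{H_d(\X\bs a;|\bs a|^2)}$, for $d=2,4$, by the addition formula (G1). The term of degree $j\ge1$ in $e$ has second moment $O(\varepsilon^{d-j}[r]^j)=o(\varepsilon^d)$. Hence
\[
\av{H_d(\X\bs a;|\bs a|^2)}=\varepsilon^{d/2}\big(a_1^d\av{H_d(\zeta;1)}+o_P(1)\big).
\]
It follows that $\hat{\bs S}\to\bs I$ in probability, and by (\ref{eq-KH}) that $K(\X\bs a)=\varepsilon^2(a_1^4K(\zeta)+o_P(1))$, where $K(\zeta)=O_P(1)$. A quartic form in $\bs a$ is determined by finitely many of its values, so (\ref{eq-BK}) gives
\begin{equation}\label{eq-num}
\hat B_p-p(p+2)=\varepsilon^2\big(K(\zeta)+o_P(1)\big).
\end{equation}

By Lemma \ref{lem-norm}(ii)--(iii), $[\hat S_{11}]=\varepsilon(\ns\zeta^2+o_P(1))$, and $[\hat S_{ii}]=O_P(N^{-1/4})$ for $i>1$. For $i\ne j$, the variable $\hat S_{ij}(\tau)$ is centered with variance at most $1/N$, because the two components are independent and one is white. Thus $[\hat S_{ij}]=O_P(N^{-1/2})$ by (G2). Since $N^{-1/4}=o(\varepsilon)$ and $[w_L]^4\le1/M$, (\ref{eq-bias}) yields
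\begin{equation}\label{eq-den}
\hat v\le24\varepsilon^4\big(\ns\zeta^8+o_P(1)\big),\qquad v\le24\varepsilon^4\big(1/M+o(1)\big).
\end{equation}

\subsection{Probability of a bump}

By Markov's inequality and Lemma \ref{lem-norm}(iii), the symmetric set
\[
G=\{y\in\RR^N:\av{y^4}\le16,\ \ns y^8\le420/M\}
\]
contains $\zeta$ with probability at least $1/2$. For $A\ge1$ let $h(n)=A\sqrt M\,w_L(n-L)$, which is the covariance of $\zeta(n)$ with $A\sqrt M\zeta(L)$. By (G4),
\[
\PP(\zeta-h\in G)\ge\tfrac12e^{-A^2M/2}.
\]
The bump $h$ is supported in $[1,2L-1]$, and it reaches half of its height at $L$ points at least. Therefore
\[
\av{h^2}\le A^2,\qquad\av{h^4}\ge A^4M/16,\qquad\ns h^8\le4A^8/M.
\]
On the event $\zeta-h\in G$, the triangle inequality gives, for $M$ at least an absolute integer $M_0$,
\[
K(\zeta)\ge A^4\big((\tfrac12M^{1/4}-2)^4-243\big)\ge\frac{A^4M}{32},\qquad
\ns\zeta^8\le\frac{(4A)^8}M .
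\]
Recall that $\hat m$ and $m$ are at most $p(p+2)$. With (\ref{eq-num}) and (\ref{eq-den}) we obtain, for an absolute $c_1>0$,
\[
\liminf_{k\to\infty}\PP\big(t_N>c_1M^{3/2},\ t_N^\circ>c_1A^4M^{3/2}\big)\ge\tfrac12e^{-A^2M/2}.
\]
Let $u\ge\max(M_0,3)$. The choice $A=1$, $M=\lceil u\rceil$ proves the claim on $t_N$. The choice $M=M_0$, $A^2=u/M_0$ proves the claim on $t_N^\circ$. \hfill$\Box$

\section{Upper bound on the tail of $t_N$}\label{sec-upper}

We prove a stronger statement, which covers all projections at once. For $p=1$, the ratio $K(y)^2/(24\ns y^8)$ is the kurtosis part of the statistic of \cite{LV}, up to centering.

\begin{theorem}\label{th-proj}
Under $H$, for all $N\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq-proj}
|K(\X\bs a)|\le Cu^{3/2}\ns{\X\bs a}^4\qquad\text{for all }\bs a\in\RR^p .
\end{equation}
\end{theorem}

\begin{proof}
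\emph{Step 1: reductions.} We always have $|K(y)|\le(N+3)\gamma_y(0)^2\le(N+3)\sqrt N\ns y^4$, so we may assume $N\ge p+2$. The matrices violating (\ref{eq-proj}) form an open set. By Fatou's lemma, it suffices to prove the theorem after adding an arbitrarily weak independent white noise. Thus we may assume that $\X$ has a density.

The statement does not depend on the basis of $\RR^p$, and we use the basis of Lemma \ref{lem-ball}. Take $\varphi,\bs e,r$ from Lemma \ref{lem-filter}, and let $\bs W$ be the matrix with rows $\bs e(1)^T,\dots,\bs e(N)^T$. Let $r_{\bs a}$ be the covariance of $\bs a^T\bs e$, and $\sigma_{\bs a}^2=r_{\bs a}(0)$. If $|\bs a|_\infty\le1$, then $r_{\bs a}\preceq p\,r$, and so $[r_{\bs a}]\le C$ by Lemma \ref{lem-norm}(i).

The filter needs a past, so we first discard the beginning of the record. Let $\chi(n)=\chi_0((n-\frac12)/N)$, where $\chi_0(s)=\min(1,(3s-1)_+)$ on $[0,1]$. Then $\chi(n)=0$ for $n\le N/3$, and $\chi(n)+\chi(N+1-n)=1$. The cosine series of $\chi_0$ converges absolutely, so Lemma \ref{lem-norm}(ii) gives
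\begin{equation}\label{eq-chi}
\ns{\chi y}\le C\ns y .
\end{equation}
For a real sequence $\Gamma\succeq0$, define a seminorm on $\RR^N$ by
\[
\|z\|_\Gamma^2=\frac1{N^2}\sum_{n,n'}\Gamma(n-n')z(n)z(n')=\frac1N\sum_\tau\Gamma\gamma_z .
\]

\emph{Step 2: typical residuals.} For an $N\times p$ matrix $\bs Z$, put $z_d=\chi H_d(\bs Z\bs a;\sigma^2_{\bs a})$. Call $\bs Z$ \emph{typical} if, for all $|\bs a|_\infty\le1$, the six quantities
\begin{equation}\label{eq-typ}
\begin{gathered}
|\av{z_2}|,\qquad|\av{z_4}|,\qquad\ns{z_1},\qquad\Big(\frac1N\sum_\tau\gamma_{z_2}^2\Big)^{1/4},\\
\|z_3\|_r,\qquad u^{-1/2}\sup_{\ns y\le1}|\av{z_3\,(\varphi*y)}|
\end{gathered}
\end{equation}
are at most $C_3$. We claim that $\bs W$ is typical with probability at least $1/2$, if the constant $C_3$ is large.

Fix $\bs a$ and take $\bs Z=\bs W$. The first five quantities have expectation at most $C$, by Lemma \ref{lem-norm}(iii) and (\ref{eq-holder}). For the sixth, Parseval's identity and the Cauchy--Schwarz inequality give, with $0/0=0$,
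\[
|\av{z_3\,(\varphi*y)}|^2\le\int I_y\,\EE I_{z_3}\;\cdot\int|\tilde\varphi|^2\frac{I_{z_3}}{\EE I_{z_3}} .
\]
The first factor is $\sum_\tau\gamma_y\EE\gamma_{z_3}\le CN$, uniformly in $\ns y\le1$. The second does not involve $y$, and its expectation is at most $|\varphi|^2\le Cu/N$.

Each quantity in (\ref{eq-typ}) is a seminorm of some $z_d$; the fourth is a multiple of the $L^4$ norm of $\tilde z_2$. Also, $z_d$ is a polynomial in $\bs a$ of degree at most $4$. By Lagrange interpolation it is a combination, with bounded coefficients, of its values on $\{0,\pm\frac12,\pm1\}^p$. The suprema over $|\bs a|_\infty\le1$ therefore have bounded expectations, and Markov's inequality proves the claim.

\emph{Step 3: decomposition of the sample.} Write $\bs W=\mathcal A\bs\xi$, with $\mathcal A$ linear and $\bs\xi$ standard Gaussian. By (G3), with probability at least $1-e^{-u}$,
\[
\bs W=\bs Z+\mathcal A\bs\xi',\qquad\bs Z\text{ typical},\qquad|\bs\xi'|^2\le2u .
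\]
Assume this event and that of Lemma \ref{lem-ball}(b). The rest of this step and the next one are deterministic.

Let $y=\X\bs a$ with $\ns y=1$, so that $|\bs a|_\infty\le1$. Put $h=(\mathcal A\bs\xi')\bs a$ and $f=\varphi*y+h$. Where $\chi\ne0$, the filter uses observed samples only. Hence
\[
y=f+\bs Z\bs a\qquad\text{on }\{\chi\ne0\}.
\]
For every $z\in\RR^N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-h}
\av{hz}^2\le2u\|z\|_{r_{\bs a}}^2\le2pu\|z\|_r^2,
\end{equation}
and also
\[
\av{(\varphi*y)z}^2\le\frac{|\varphi|^2}{N^2}\sum_{j\in\mathbb Z}\Big(\sum_nz(n)y(n-j)\Big)^2=N|\varphi|^2\|z\|_{\gamma_y}^2 .
\]
Let $\Gamma=\gamma_y+r$, so that $[\Gamma]\le C$. The two bounds say that $(f(n)f(n'))\preceq Cu\,(\Gamma(n-n'))$ as $N\times N$ matrices. By Schur's theorem, this inequality may be raised entrywise to the power $j$:
\begin{equation}\label{eq-schur}
\av{f^jz}^2\le(Cu)^j\,\frac1N\sum_\tau\Gamma^j\gamma_z .
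\end{equation}
Combined with (\ref{eq-holder}), this gives
\begin{equation}\label{eq-fj}
|\av{f^jz}|\le Cu^{j/2}\ns z,\qquad j=1,3 .
\end{equation}

\emph{Step 4: expansion.} Expand $H_d(f+\bs Z\bs a;\sigma_{\bs a}^2)$ in powers of $f$. In the leading term $f^d$, replace \emph{one} factor $f$ by $y-\bs Z\bs a$. This substitution saves a factor $\sqrt u$, because $\ns y=1$. We get
\begin{align*}
\chi H_4(y;\sigma_{\bs a}^2)&=f^3(\chi y+3z_1)+6f^2z_2+4fz_3+z_4,\\
\chi H_2(y;\sigma_{\bs a}^2)&=f(\chi y+z_1)+z_2 .
\end{align*}
By (\ref{eq-fj}), (\ref{eq-chi}) and (\ref{eq-typ}), the two leading terms have averages bounded in modulus by $Cu^{3/2}$ and $Cu^{1/2}$. By (\ref{eq-schur}) and the fourth quantity in (\ref{eq-typ}), $|\av{f^2z_2}|\le Cu$. By (\ref{eq-h}) and the last two quantities, $|\av{fz_3}|\le Cu^{1/2}$. Therefore
\begin{equation}\label{eq-half}
|\av{\chi H_4(y;\sigma_{\bs a}^2)}|\le Cu^{3/2},\qquad|\av{\chi H_2(y;\sigma_{\bs a}^2)}|\le Cu^{1/2}.
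\end{equation}

\emph{Step 5: time reversal.} Apply Steps 2--4 to $\bs x(N+1-n)$, with the same filter. Each scalar projection of this process has the same covariance as before, so $r$ and $\sigma_{\bs a}^2$ are unchanged. The event in Lemma \ref{lem-ball}(b) is unchanged too. We obtain (\ref{eq-half}) with $1-\chi$ in place of $\chi$, outside one more event of probability at most $e^{-u}$.

Adding the two estimates and using (\ref{eq-KH}) gives $|K(y)|\le Cu^{3/2}$. By homogeneity, (\ref{eq-proj}) holds with probability at least $1-5e^{-u}$. It remains to replace $u$ by $u+2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th-up}.}
Suppose that $\hat{\bs S}$ is invertible. The vector $y=\X\hat{\bs S}^{-1/2}\bs g$ has $\gamma_y(\tau)=\bs g^T\hat{\bs R}(\tau)\bs g$. Lemma \ref{lem-norm}(i) gives
\[
\ns y^8\le\frac9N\sum_\tau w_N\gamma_y^4\le\frac98|\bs g|^8\hat v .
\]
On the event (\ref{eq-proj}), identity (\ref{eq-BK}) then yields $|\hat B_p-p(p+2)|\le Cu^{3/2}\sqrt{\hat v}$. We conclude with (\ref{eq-bias}). \hfill$\Box$

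\medskip
\noindent\textbf{Proof of Corollary \ref{cor-thr}.}
Take $u=\log(1/\alpha)$ in Theorem \ref{th-up} and $u=\frac12\log(1/\alpha)$ in Theorem \ref{th-low}. The latter provides an $N$ with $\PP(t_N>cu^{3/2})>\alpha$. This event is an open set of samples, so the inequality persists when the series (\ref{eq-ex}) is truncated far enough. The truncated process satisfies (\ref{eq-mix}). \hfill$\Box$

\section{Normal limit of $t_N$}\label{sec-clt}

We prove Theorem \ref{th-clt}, along the lines of the proof of the Breuer--Major theorem in \cite[ch.~7]{NP}. The hypothesis clearly holds if $\Omega_N$ is bounded. It also holds if $\Omega_N\to\infty$ and $\Omega_{2N}-\Omega_N=O(1)$. These two cases cover the last sentence of the theorem.

Assume $\bs S=\bs I$, and put $s(\tau)=|\bs S(\tau)|$ and $\beta=(\Omega_N/N)^{1/2}=[s]^2$. Then $\beta$ is bounded, and $v$ is of the exact order $\beta^2$. For each fixed $\delta>0$, the lags $|\tau|\ge\delta N$ contribute $o(\Omega_N)$ to $\Omega_N$. Splitting the sums at $\delta N$, using H\"older's inequality and letting $\delta\to0$, we get
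\begin{equation}\label{eq-slow}
\frac1N\sum_\tau s^q=o(\beta^{q/2})\quad(q=1,2,3),\qquad[(1-w_N)s]=o(\beta^{1/2}).
\end{equation}

\emph{The numerator.} By (G1) and (\ref{eq-slow}), $\av{H_4(\X\bs a;|\bs a|^2)}=O_P(\beta)$ and $\av{H_2(\X\bs a;|\bs a|^2)}^2=o_P(\beta)$ for each $\bs a$. In particular $\hat{\bs S}\to\bs I$ in probability. Identities (\ref{eq-KH}) and (\ref{eq-BK}) give
\[
\hat B_p-p(p+2)=F_N+o_P(\beta),\qquad F_N=\tfrac13\EE_{\bs g}\av{H_4(\X\bs g;|\bs g|^2)} .
\]
For independent standard Gaussian $\bs g,\bs g'$, we have $\EE(\bs g^T\bs R\bs g')^4=3Q_2(\bs R)$. So by (G1) the variance of $F_N$ is exactly $v$.

The variable $F_N$ lies in the fourth Wiener chaos. For $q=1,2,3$, the squared norm of the $q$-th contraction of its kernel is at most
\[
\frac C{N^4}\sum_{i,j,k,l=1}^Ns(i-j)^qs(k-l)^qs(i-k)^{4-q}s(j-l)^{4-q}.
\]
Use $s(i-j)^qs(i-k)^{4-q}\le s(i-j)^4+s(i-k)^4$ and sum over $i$ first. The expression is then at most $CN^{-3}\Omega_N\sum_\tau s^q\sum_\tau s^{4-q}=o(\beta^4)$. By (G5), $F_N/\sqrt v$ tends to $\mathcal N(0,1)$. Since $p(p+2)-m=o(\beta)$ by (\ref{eq-slow}), so does $t_N^\circ$.

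\emph{The estimated color.} We have $\EE\hat{\bs S}(\tau)=w_N(\tau)\bs S(\tau)$. By the Gaussian formula for fourth moments, each entry of $\hat{\bs S}(\tau)$ has variance at most $2N^{-1}\sum_{|j|<N}s(j)^2=o(\beta)$. Now (G2), (\ref{eq-slow}) and $\hat{\bs S}\to\bs I$ give $[\hat{\bs R}-\bs R]=o_P(\beta^{1/2})$. By (\ref{eq-holder}), $\hat m-m=o_P(\beta)$ and $\hat v-v=o_P(\beta^2)$. Hence $t_N$ has the same limit as $t_N^\circ$. \hfill$\Box$

\section{Particular cases: preprocessed data and smooth processes}\label{sec-part}

\subsection{Centering, embedding, projection and prewhitening}

Because Theorem \ref{th-proj} is uniform in the direction, the preprocessing may be fitted on the record being tested.

\begin{corollary}
Let $\bs x$ be a stationary Gaussian process in $\RR^p$, with any mean. Let
\[
\bs y(n)=\hat{\bs c}+\sum_{j=0}^q\hat{\bs A}_j\bs x(n-j),\qquad1\le n\le N,
\]
where $\hat{\bs c}$ and the $\hat{\bs A}_j$ are measurable functions of the data that do not depend on $n$. The statistic $t_N$ computed from $\bs y$ obeys the bound of Theorem \ref{th-up}, with a constant depending only on $p(q+1)$.
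\end{corollary}

\begin{proof}
Stack the centered vectors $\bs x(n),\dots,\bs x(n-q)$ together with one independent $\mathcal N(0,1)$ variable that is constant in time. The result is a zero-mean stationary Gaussian process of dimension $p'=p(q+1)+1$. Almost surely, every projection of the sample of $\bs y$ is a projection of its sample, so (\ref{eq-proj}) applies. If $\bs y$ has dimension above $p'$, then $t_N=0$. Otherwise, conclude as in the proof of Theorem \ref{th-up}.
\end{proof}

\begin{remark}
A fixed threshold, however large, preserves consistency. Consider a zero-mean stationary ergodic process with finite fourth moments, $\bs S$ invertible, $\bs S(\tau)\to0$ and $\EE(\bs x^T\bs S^{-1}\bs x)^2\ne p(p+2)$. By Schur's theorem $|\hat{\bs R}|^4\succeq0$, so Lemma \ref{lem-norm}(i) gives $\hat v\le(216/L)\sum_{|\tau|<L}|\hat{\bs R}(\tau)|^4$. Letting $N$ and then $L$ grow shows that $\hat v\to0$. By (\ref{eq-bias}), $|t_N|\to\infty$ almost surely.
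\end{remark}

\subsection{Smooth processes}

The constant $C_p$ must grow at least linearly with $p$. As in \cite{PP19}, we let the sample concentrate on a subspace that lies inside the rejection region.

\begin{proposition}\label{prop-dim}
Suppose that
\[
0\le\eta<\frac{\frac5{16}(p-1)^2-2p}{\sqrt{8p(p+2)}} .
\]
For all large $N$, the supremum of $\PP(t_N>\eta)$ over the zero-mean stationary Gaussian processes satisfying (\ref{eq-mix}) equals one. This applies to $\eta=1.96$ whenever $p\ge27$.
\end{proposition}

\begin{proof}
Let $x_i(n)=Y_i(\delta n)$, where $Y_1,\dots,Y_p$ are independent smooth Gaussian processes on $\RR$ with covariance $e^{-s^2/2}$. The matrix $\bs D=(Y_i^{(j)}(0)/j!)$, with rows indexed by $0\le j<p$, is almost surely invertible. By Taylor's formula, $\X\bs D^{-1}\mathrm{diag}(\delta^{-j})$ tends to the matrix $(n^j)$ as $\delta\to0$. By invariance, for $N\ge p$, $t_N$ tends almost surely to its value at that deterministic matrix.

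Let $P_j$ be the Legendre polynomials, orthonormal for the uniform probability $\mu$ on $[-1,1]$, and put $\Lambda=\sum_{j<p}P_j^2$. At the matrix $(n^j)$, the kurtosis $\hat B_p$ tends to $\int\Lambda^2d\mu$ as $N\to\infty$. For $j\ge1$, the three-term recurrence gives
\[
\int s^2P_j^2\,d\mu=\frac{j^2}{4j^2-1}+\frac{(j+1)^2}{4(j+1)^2-1}\ge\frac12 .
\]
As $P_2=\sqrt5(3s^2-1)/2$, we get $\int\Lambda P_2\,d\mu\ge\sqrt5(p-1)/4$. Bessel's inequality yields $\int\Lambda^2d\mu\ge p^2+\frac5{16}(p-1)^2$. Finally $\hat m\le p(p+2)$, and $\hat v\le8p(p+2)$ because every $\hat{\bs R}(\tau)$ has operator norm at most one.
\end{proof}

\section{Concluding remarks}

The normal limit of the standardized kurtosis extends well beyond condition (\ref{eq-mix}). Among nonincreasing envelopes of the covariance, it stops exactly at $O(\tau^{-1/4})$. Past that point the test can still be calibrated uniformly over all stationary Gaussian processes, and in fixed dimension the required threshold has the exact order $\log^{3/2}(1/\alpha)$ as $\alpha\to0$.

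The proofs give this order but not a usable numerical constant. The value of $\eta_1(0.05)$ remains open, as does the exact growth of $C_p$, for which Proposition \ref{prop-dim} gives a linear lower bound. The upper bound concerns the statistic built from all $N-1$ lags; we make no claim for versions in which the sums over lags are truncated.

\begin{thebibliography}{99}
\bibitem{EMC} S. ElBouch, O. Michel, P. Comon, A normality test for multivariate dependent samples, arXiv:2109.08427 (2021).
\bibitem{Mardia} K. V. Mardia, Measures of multivariate skewness and kurtosis with applications, Biometrika 57 (1970) 519--530.
\bibitem{EMC2} S. ElBouch, O. Michel, P. Comon, Joint normality test via two-dimensional projection, ICASSP 2022, arXiv:2110.03927.
\bibitem{EMC3} S. ElBouch, O. Michel, P. Comon, Multivariate normality test for colored data, arXiv:2206.06828 (2022).
\bibitem{Lomnicki} Z. A. Lomnicki, Tests for departure from normality in the case of linear stochastic processes, Metrika 4 (1961) 37--62.
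\bibitem{Gasser} T. Gasser, Goodness-of-fit tests for correlated data, Biometrika 62 (1975) 563--570.
\bibitem{LV} I. N. Lobato, C. Velasco, A simple test of normality for time series, Econometric Theory 20 (2004) 671--689.
\bibitem{NCG} A. Nieto-Reyes, J. A. Cuesta-Albertos, F. Gamboa, A random-projection based test of Gaussianity for stationary processes, Comput. Statist. Data Anal. 75 (2014) 124--141.
\bibitem{Boutahar} M. Boutahar, Behaviour of skewness, kurtosis and normality tests in long memory data, Stat. Methods Appl. 19 (2010) 193--215.
\bibitem{BM} P. Breuer, P. Major, Central limit theorems for non-linear functionals of Gaussian fields, J. Multivariate Anal. 13 (1983) 425--441.
\bibitem{DM} R. L. Dobrushin, P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, Z. Wahrsch. Verw. Gebiete 50 (1979) 27--52.
\bibitem{Theiler} J. Theiler, S. Eubank, A. Longtin, B. Galdrikian, J. D. Farmer, Testing for nonlinearity in time series: the method of surrogate data, Physica D 58 (1992) 77--94.
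\bibitem{Chan} K.-S. Chan, On the validity of the method of surrogate data, Fields Inst. Commun. 11 (1997) 77--97.
\bibitem{PP18} B. M. P\"otscher, D. Preinerstorfer, Controlling the size of autocorrelation robust tests, J. Econometrics 207 (2018) 406--431.
\bibitem{PP19} B. M. P\"otscher, D. Preinerstorfer, Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing, arXiv:1708.08688.
\bibitem{BJ} R. Blei, S. Janson, Rademacher chaos: tail estimates versus limit theorems, Ark. Mat. 42 (2004) 13--29.
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$, Math. Res. Lett. 8 (2001) 233--248.
\bibitem{Ostrovskii} D. M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.
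\bibitem{NP} I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.
\bibitem{NuP} D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, Ann. Probab. 33 (2005) 177--193.
\end{thebibliography}

\section{Appendices}\label{sec-app}

\subsection{Classical facts on Gaussian variables}

\noindent\textbf{(G1) Hermite polynomials} \cite{NP}. They are defined by $e^{sy-s^2\sigma^2/2}=\sum_dH_d(y;\sigma^2)s^d/d!$. They satisfy
\[
H_d(y+y';\sigma^2+\sigma'^2)=\sum_j\binom djH_j(y;\sigma^2)H_{d-j}(y';\sigma'^2),\qquad H_d(y;0)=y^d .
\]
If $Y,Y'$ are zero-mean and jointly Gaussian, then $\EE\{H_d(Y;\EE Y^2)H_d(Y';\EE Y'^2)\}=d!\,(\EE YY')^d$.

\smallskip\noindent\textbf{(G2) Hypercontractivity} \cite{NP}. A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\EE Y^4\le81(\EE Y^2)^2$.

\smallskip\noindent\textbf{(G3) Isoperimetry} (Borell, Sudakov--Tsirelson; see \cite{LT}). Suppose that a closed set contains a standard Gaussian vector with probability at least $1/2$. Then the vector lies within Euclidean distance $\sqrt{2u}$ of the set with probability at least $1-e^{-u}$. As a consequence, any seminorm $Y$ of a zero-mean Gaussian vector satisfies $\PP(Y\ge c\,\EE Y)\ge1/2$, with $c>0$ absolute. The use of isoperimetry to split a chaos, as in Section \ref{sec-upper}, goes back to Borell.

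\smallskip\noindent\textbf{(G4) Shifts.} Let $(\zeta,Y)$ be zero-mean and jointly Gaussian, with $Y$ scalar, and let $h=\EE\{\zeta Y\}$. For a symmetric Borel set $G$, the Cameron--Martin formula gives
\[
\PP(\zeta-h\in G)=e^{-\EE Y^2/2}\,\EE\{1_G(\zeta)\cosh Y\}\ge e^{-\EE Y^2/2}\,\PP(\zeta\in G).
\]

\smallskip\noindent\textbf{(G5) Fourth moment theorem} \cite{NuP}. A sequence of unit-variance elements of the fourth Wiener chaos tends in law to $\mathcal N(0,1)$ if the contractions of orders $1,2,3$ of their kernels tend to zero in norm.

\subsection{Proof of Lemma \ref{lem-pred}}\label{app-pred}

Constants here depend only on $k$. If $L<(k+1)U$, the unit impulse, for which $\tilde\varphi=1$, is a suitable filter. Assume $L\ge(k+1)U$, and put $\lambda=1+\lambda_{k+1}\le e^U$. We first remove the $k$ uncontrolled eigenvalues with notch filters, and then use linear prediction.

\emph{Step 1: there are few heavy arcs.} Partition the circle into $7L$ equal arcs, each shorter than $1/L$. Call an arc $J$ \emph{heavy} if $\nu(J)>4\lambda/L$. Suppose that $k+1$ heavy arcs are at mutual distances at least $4\pi k/L$. Let $\mu_0,\dots,\mu_k$ be the restrictions of $\nu$ to these arcs, normalized to mass one. Put $f_j(n)=\int e^{in\omega}d\mu_j$ for $0\le n<L$. By Jensen's inequality,
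\[
\bs T_L(\nu)\succeq\frac{4\lambda}L\sum_{j=0}^kf_jf_j^* .
\]
The Gram matrix of the $f_j$ has diagonal entries at least $L\cos1>L/2$. Its other entries have modulus at most $L/(4k)$, since $|\sum_{n<L}e^{in\theta}|\le\pi/|\theta|$ for $|\theta|\le\pi$. Its eigenvalues are thus at least $L/4$. This gives $\lambda_{k+1}\ge\lambda$, a contradiction. Every heavy arc is therefore within $4\pi k/L$ of one of at most $k$ arcs, and there are at most $C$ heavy arcs.

\emph{Step 2: placing the notches.} Let $J$ be a heavy arc with center $\theta$. Put $l=\lfloor L/(k+1)\rfloor$, and $b(n)=l^{-1/2}e^{in\theta}$ for $0\le n<l$. Then $|\tilde b|^2\ge l/2$ on $J$. The translates of $b$ by $0,l,\dots,kl$ are orthonormal and supported in $[0,L-1]$. By the Courant--Fischer theorem, their span contains a unit vector $f$ with $\int|\tilde f|^2d\nu\le\lambda$.

We have $\tilde f(\omega)=\tilde b(\omega)P(e^{-il\omega})$, where $\deg P\le k$ and $\|P\|_\infty\ge1$. Apply Lemma \ref{lem-poly} to the image of the closure $\bar J$ under $\omega\mapsto e^{-il\omega}$, which is an arc of length less than one. We find $\theta_1,\dots,\theta_k\in\bar J$ with
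\begin{equation}\label{eq-notch}
\int_J\prod_{j=1}^k\big(L|\omega-\theta_j|\big)^2d\nu\le C\lambda/L .
\end{equation}

List the frequencies obtained from all the heavy arcs as $\theta_1,\dots,\theta_q$, where $q\le C$. If $q=0$, set $\psi=0$. Otherwise put $l'=\lceil L/(2q)\rceil$, and define $\psi$ by
\[
1-\tilde\psi(\omega)=\prod_{j=1}^q\Big(1-\frac1{l'}\sum_{n=0}^{l'-1}e^{-in(\omega-\theta_j)}\Big).
\]
The $j$-th factor has modulus at most $\min(2,L|\omega-\theta_j|)$. The filter $\psi$ is supported in $[0,L/2]$, and telescoping the product gives $|\psi|^2\le4^q/l'\le C/L$.

Let $\nu'=|1-\tilde\psi|^2\nu$. Then $\nu'\le4^q\nu$, and by (\ref{eq-notch}) every arc, heavy or not, satisfies $\nu'(J)\le C\lambda/L$. For $f$ supported in $[0,L-1]$, Gallagher's large sieve argument gives
\[
\sum_J\sup_J|\tilde f|^2\le\sum_J\int_J\Big(\frac{|\tilde f|^2}{|J|}+2|\tilde f||\tilde f'|\Big)d\omega\le20L|f|^2 .
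\]
So all the eigenvalues of $\bs T_L(\nu')$ are at most $C\lambda$. The $j$-th one is also at most $4^q\lambda_j$. Consequently
\[
\log\det(\bs I+\bs T_L(\nu'))\le k\log(1+C\lambda)+4^qU\le CU .
\]

\emph{Step 3: linear prediction.} Let $d_n$ be the minimum of $|f|^2+\int|\tilde f|^2d\nu'$ over all $f$ supported in $[0,n-1]$ with $f(0)=1$. The sequence $d_n$ is nonincreasing and at least one. By the classical formula for prediction errors,
\[
d_n=\frac{\det(\bs I+\bs T_n(\nu'))}{\det(\bs I+\bs T_{n-1}(\nu'))}.
\]
For $n=\lceil L/2\rceil$ we obtain $d_n^{\,n}\le d_1\cdots d_L\le e^{CU}$. Since $U\le L$, it follows that $d_n-1\le CU/L$.

Write the minimizer as $\tilde f=1-\tilde\varphi_0$, with $\varphi_0$ supported in $[1,n-1]$. Then
\[
|\varphi_0|^2+\int|1-\tilde\varphi_0|^2d\nu'\le CU/L .
\]
Define $\varphi$ by $1-\tilde\varphi=(1-\tilde\psi)(1-\tilde\varphi_0)$. It is supported in $[0,L]$ and satisfies $|\varphi|\le|\psi|+2^q|\varphi_0|$, so it obeys the required bound. As $\nu$ is symmetric, replacing $\varphi$ by its real part increases neither term of that bound. \hfill$\Box$

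\end{document}
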